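\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Rm}{R_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{\bf A Short Proof of Finite-Sample Validity for the Multiscale
Fisher's Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{MultiFIT} procedure of Gorsky and Ma tests the independence of two
random vectors by applying Fisher's exact test to $2\times2$ tables chosen
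adaptively, from coarse scales to fine. Its main theorem states that, under
independence, a table is independent of its own selection given its marginal
totals. The existing proof goes through a factorization of the multivariate
hypergeometric distribution and an associated Bayesian network. We prove the
theorem in two elementary steps. Permuting the values of one vector among the
observations in a cuboid cannot change whether that cuboid is selected, and
averaging over these permutations gives the hypergeometric law. We also give
short proofs of the accompanying characterization and consistency theorems.
Finally, we derive explicit multiplicity corrections that control the level,
and show by example that a Bonferroni correction by the observed number of
tests need not do so.
\end{abstract}

\section{Introduction}

Deciding whether two random vectors are independent is a basic problem of
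nonparametric statistics, and many tests are now available.
\citet{szekely2009} use distance covariance, \citet{gretton2008} use kernel
embeddings, and \citet{heller2013} use ranks of distances. Another line of
work discretizes the sample space at many scales. \citet{zhang2019} tests
interactions between binary digits, while \citet{mamao2019} scan a pair of
scalar variables with Fisher's exact test on dyadic $2\times2$ tables.
\citet{gorskyma2022} extend this scan to vectors. Their procedure,
\texttt{MultiFIT}, examines a fine table only when a coarser one has shown
evidence of dependence. See \citet{berrett2022}, \citet{lee2022} and
\citet{schrab2022} for discussion and comparisons with other tests.

The same observations are thus used to choose a table and to test it. The main
theorem of \citet{gorskyma2022} says that this causes no selection bias at any
sample size. Their proof builds two auxiliary sequences of nested partitions
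for each table. It then invokes the factorization of the multivariate
hypergeometric likelihood in \citet[Theorem~3]{mamao2019} to arrange the
resulting counts in a Bayesian network, and argues that the marginal totals
separate the table from its ancestors. The recent extension of the scan to
conditional independence by \citet{kang2026} rests on the same factorization.
We know of no earlier proof that avoids it.

We give a proof that needs no factorization, auxiliary partitions or graphical
model. Each table that can lead to the selection of a cuboid contains that
cuboid within a single row or a single column. Such a table cannot detect how
the two vectors are paired inside the cuboid, and this pairing is the only
randomness that Fisher's test uses.

Several ingredients come from earlier work. The description of selection by
chains of ancestors is Gorsky and Ma's, and the insight that overlapping
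tables share information only through marginal totals is Ma and Mao's.
Averaging over a group that preserves the null distribution is the classical
justification of permutation tests \citep{hoeffding1952}. Conditioning on
quantities that the permutations leave fixed is also standard
\citep{zhangzhao2023}, and has been used to handle sequences of tests
\citep{zhangzhao2021}. Our contribution is to identify a group of permutations
that fixes the selection event, which reduces the theorem to this standard
argument.

We also reprove the other two theorems of \citet{gorskyma2022}, and make
precise the passage from valid $p$-values to control of the level.
Theorems~\ref{thm:char}--\ref{thm:cons} are numbered as in the arXiv version
of their paper. Complete proofs are in Supplement~\ref{sec:proofs}; none uses
a result of \citet{gorskyma2022} or \citet{mamao2019}.

\section{Method}

Section~\ref{sec:tables} defines the tables and relates them to independence,
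and Section~\ref{sec:algo} recalls the procedure. Section~\ref{sec:theory}
states the main theorem and the results on level and power.
Section~\ref{sec:practical} records what else the argument gives in practice.

\subsection{Multi-scale $2\times2$ tables and multivariate independence}
\label{sec:tables}

Let $(\bX,\bY)$ have distribution $F$ on
$\Omega=\Omega_{\bX}\times\Omega_{\bY}=[0,1]^{D_x}\times[0,1]^{D_y}$, and put
$D=D_x+D_y$. Each coordinate carries a fixed \emph{nested dyadic partition}:
level $0$ consists of $[0,1]$, and each set at level $k$ is split into two
nonempty sets, its \emph{halves}, at level $k+1$. The sets at all levels
together are assumed to generate the Borel $\sigma$-algebra. The
\emph{canonical} choice splits each interval at its midpoint.

A \emph{cuboid} is a product of $D$ such sets, one for each coordinate, and
its \emph{resolution} is the sum of their levels. We write a cuboid as
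$A=A_x\times A_y$ with $A_x\subset\Omega_{\bX}$ and $A_y\subset\Omega_{\bY}$.
Halving $A$ along coordinate $i$ of $\bX$ gives two \emph{rows}
$A_{ij}^{0\cdot},A_{ij}^{1\cdot}$. Halving it along coordinate $j$ of $\bY$
gives two \emph{columns} $A_{ij}^{\cdot0},A_{ij}^{\cdot1}$. The four blocks
$A_{ij}^{ab}=A_{ij}^{a\cdot}\cap A_{ij}^{\cdot b}$ form the
\emph{$(i,j)$-table} on $A$, whose odds ratio is
\[
\theta_{ij}(A)=\frac{F(A_{ij}^{10})F(A_{ij}^{01})}{F(A_{ij}^{00})F(A_{ij}^{11})}.
\]
We read $\theta_{ij}(A)=1$ as equality of the numerator and the denominator,
so blocks of probability zero are allowed.

\begin{theorem}
\label{thm:char}
The vectors $\bX$ and $\bY$ are independent if and only if $\theta_{ij}(A)=1$
for every cuboid $A$ and every pair $(i,j)$.
\end{theorem}

The scalar case is due to \citet[Theorems~1 and~2]{mamao2019}. Gorsky and Ma
reduce the general case to it through a calculus of discretized conditional
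independence. We treat all dimensions at once by induction on the resolution,
and finish, as they do, with a $\pi$-system argument.

\subsection{The \texttt{MultiFIT} procedure}
\label{sec:algo}

Let $\bZ=((\bX_t,\bY_t))_{t=1}^n$ be an i.i.d.\ sample from $F$, and let
$n(B)$ count the observations in a set $B$. Write
\[
h(k\mid m,u,v)=\binom{v}{k}\binom{m-v}{u-k}\Big/\binom{m}{u}
\]
for the probability of obtaining $k$ marked items when $u$ items are drawn
without replacement from $m$, of which $v$ are marked. For the $(i,j)$-table
on $A$, take $k=n(A_{ij}^{00})$ and the marginal totals
\[
(m,u,v)=\bigl(n(A),\,n(A_{ij}^{0\cdot}),\,n(A_{ij}^{\cdot0})\bigr).
\]
Fisher's two-sided $p$-value $p_{ij}(A)$ is the sum of $h(l\mid m,u,v)$ over
all $l$ such that $h(l\mid m,u,v)\le h(k\mid m,u,v)$.

The procedure has nonrandom parameters $0\le R^*\le\Rm$ and $p^*\in(0,1]$,
which may depend on $n$. It builds collections $\C^{(r)}$ of selected cuboids
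of resolution $r$ as follows.
\begin{enumerate}
\setcounter{enumi}{-1}
\item \textbf{Initialization.} For $r\le R^*$, put every cuboid of resolution
$r$ in $\C^{(r)}$. The other collections start empty.
\item \textbf{Scanning.} For $r=0,\dots,\Rm$, test all $D_xD_y$ tables on each
cuboid in $\C^{(r)}$. If $R^*\le r<\Rm$ and a table has $p$-value below $p^*$,
add its two rows and its two columns to $\C^{(r+1)}$.
\item \textbf{Multiple testing.} Adjust the computed $p$-values for
multiplicity, and reject independence if any remains significant.
\end{enumerate}

Let $M_r=D_xD_y|\C^{(r)}|$ be the number of tests at resolution $r$, let
$M=\sum_r M_r$, and let $p_{\min}$ be the smallest computed $p$-value. Gorsky
and Ma describe two strategies for Step~2. In Bonferroni form, at nominal
level $\alpha\in(0,1)$, \emph{Strategy~I} rejects when $p_{\min}\le\alpha/M$.
\emph{Strategy~II} rejects when, for some $r$, a $p$-value computed at
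resolution $r$ is at most $\alpha/\{(\Rm+1)M_r\}$. Holm's method leads to the
same decision about independence, since its first step is Bonferroni's.

\subsection{Finite-sample validity and consistency}
\label{sec:theory}

The main theorem says that selecting a cuboid leaves the null distribution of
each of its tables unchanged.

\begin{theorem}
\label{thm:main}
Suppose $\bX\indep\bY$. For every sample size $n$, every cuboid $A$ of
resolution $r$ and every pair $(i,j)$,
\[
n(A_{ij}^{00})\indep\mathbf 1(A\in\C^{(r)})\ \Big|\
n(A),\,n(A_{ij}^{0\cdot}),\,n(A_{ij}^{\cdot0}).
\]
Moreover, given the selection indicator and the totals $(m,u,v)$, the count
$n(A_{ij}^{00})$ has mass function $h(\cdot\mid m,u,v)$.
\end{theorem}

\emph{Sketch of proof.} Permute the $\bY$-values of the observations in $A$.
In any table that can lead to the selection of $A$, these observations all lie
in one row or all lie in one column, so the four counts do not change. Hence
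the selection indicator does not change, and neither do the totals $(m,u,v)$.
Under independence all these permutations are equally likely, and a uniformly
random one makes $n(A_{ij}^{00})$ hypergeometric.

\medskip
It follows that the $p$-values are valid and that Step~2 can control the
level.

\begin{corollary}
\label{cor:level}
Suppose $\bX\indep\bY$.
\begin{enumerate}
\item[(a)] For every cuboid $A$ of resolution $r$, every $(i,j)$ and every
$t\ge0$,
\[
\Pb\bigl(A\in\C^{(r)},\ p_{ij}(A)\le t\bigr)\le t\,\Pb\bigl(A\in\C^{(r)}\bigr).
\]
\item[(b)] Each strategy rejects with probability at most $\alpha$ if $M$ and
$M_r$ are replaced by nonrandom upper bounds on their expectations, such as
the numbers of available tables.
\item[(c)] Strategy~I with the observed $M$ rejects with probability at most
$\alpha$ if it is run at nominal level $\alpha/\kappa$, where
$\kappa=\sum_{s=0}^{\Rm-R^*}(4D_xD_yp^*)^s$.
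\end{enumerate}
\end{corollary}

The corresponding corollary of Gorsky and Ma does not distinguish between
random and nonrandom numbers of tests. Section~\ref{sec:example} shows that
some precaution like (b) or (c) is necessary in general. This concerns only
Step~2 and has no bearing on Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:cons}
Suppose $\bX$ and $\bY$ are dependent under $F$, and that as $n\to\infty$
either
\begin{enumerate}
\item[(i)] $R^*$ is fixed, and $\theta_{ij}(A)\ne1$ for some $(i,j)$ and some
cuboid $A$ of resolution at most $R^*$; or
\item[(ii)] $R^*\to\infty$.
\end{enumerate}
Then there is a constant $c>0$ such that, almost surely, $p_{\min}\le e^{-cn}$
for all large $n$. If $\Rm=o(n)$, the power of either strategy tends to $1$.
This remains true with the numbers of available tables in place of $M$ and
$M_r$, or with $\alpha/\kappa$ in place of $\alpha$.
\end{theorem}

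Gorsky and Ma require $R^*=o(\log n)$ in (ii) and take $\Rm=R^*$ in their
proof, which uses normal approximations to the noncentral hypergeometric law.
One exponential tail bound suffices here. Some restriction on $\Rm$ is
unavoidable: every Fisher $p$-value is at least $2^{-n}$, so Strategy~II never
rejects when $\Rm\ge2^n$.

\subsection{Practical considerations}
\label{sec:practical}

The proof of Theorem~\ref{thm:main} uses only one property of the sampling
distribution, its invariance under permutations of $\bY_1,\dots,\bY_n$.
Applying the empirical distribution function to each coordinate commutes with
these permutations. The theorem and its corollary therefore hold after the
usual marginal rank transform, with or without ties.

The argument is also local. Theorem~\ref{thm:main} and
Corollary~\ref{cor:level}(a) hold for a cuboid $A$ as soon as $\bX$ and $\bY$
are independent given $(\bX,\bY)\in A$, however $F$ behaves elsewhere; see the
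remark after the proof of the theorem. Let $L$ be the number of tables on
cuboids of resolution at most $\Rm$. By the union bound, reporting the tested
tables with $p$-value at most $\alpha/L$ flags any such cuboid with total
probability at most $\alpha$, under every $F$.

Finally, with Gorsky and Ma's default $p^*=(D_xD_y\log_2n)^{-1}$, the factor in
Corollary~\ref{cor:level}(c) satisfies $\kappa\le(1-4/\log_2n)^{-1}$ for
$n>16$. This bound does not depend on the dimensions and tends to $1$.

\section{An example with a random number of tests}
\label{sec:example}

A permutation inside $A$ preserves the selection of $A$, but it may alter the
selection of other cuboids, and hence $M$. A small $p$-value can then coincide
with a small number of tests.

\begin{proposition}
\label{prop:example}
Fix $\alpha\in(0,1)$ and $p^*\in(0,1]$, and take $R^*=0$, $\Rm=1$ and the
canonical partitions. There are dimensions $D_x,D_y$, a sample size $n$ and a
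distribution with $\bX\indep\bY$ for which Strategies~I and~II, using the
observed $M$ and $M_r$ at nominal level $\alpha$, both reject with probability
greater than $1/3$.
\end{proposition}

The example has large $D_x$ with $p^*$ held fixed, so it lies outside the
default setting discussed above.

\section{Conclusion}

The finite-sample validity of the \texttt{MultiFIT} $p$-values follows from one
invariance: the selection of a cuboid does not depend on how $\bX$ and $\bY$
are paired inside it. The same proof applies to any selection rule with this
property. The factorization of \citet{mamao2019} gives the joint law of a whole
family of tables, which our argument does not provide and the theorem does not
require.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}
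\section{Technical proofs}
\label{sec:proofs}

We omit the subscripts $ij$ when the table is clear. The proof of
Theorem~\ref{thm:main} does not depend on any of the others.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:char}}]
For a table on $A$, put $\Delta=F(A^{00})F(A^{11})-F(A^{01})F(A^{10})$, so
that $\theta(A)=1$ means $\Delta=0$. Expanding into blocks gives
\begin{equation}
\label{eq:det}
F(A^{ab})F(A)-F(A^{a\cdot})F(A^{\cdot b})=(-1)^{a+b}\Delta .
\end{equation}
Let $G$ be the product of the distributions of $\bX$ and $\bY$. As a product
measure, it satisfies $G(A^{ab})G(A)=G(A^{a\cdot})G(A^{\cdot b})$. Thus $F=G$
implies $\Delta=0$ for every table.

Conversely, suppose $\Delta=0$ for every table. We show that $F(B)=G(B)$ for
every cuboid $B$, by induction on its resolution. This is immediate if
$B_x=\Omega_{\bX}$ or $B_y=\Omega_{\bY}$. Otherwise $B$ has positive level in
some coordinate $i$ of $\bX$ and some coordinate $j$ of $\bY$, so
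$B=A_{ij}^{ab}$ for some cuboid $A$ and some $a,b$. The cuboids $A$,
$A^{a\cdot}$ and $A^{\cdot b}$ have lower resolution than $B$, so $F$ and $G$
agree on them. By \eqref{eq:det},
\[
F(B)F(A)=F(A^{a\cdot})F(A^{\cdot b})=G(A^{a\cdot})G(A^{\cdot b})=G(B)G(A).
\]
If the common value $F(A)=G(A)$ is positive, cancel it. If it is zero, then
$F(B)=G(B)=0$ because $B\subset A$. This completes the induction. The cuboids
and the empty set form a $\pi$-system generating the Borel sets of $\Omega$,
so $F=G$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Regard
\[
N=n(A^{00})\quad\text{and}\quad
W=\bigl(n(A),\,n(A^{0\cdot}),\,n(A^{\cdot0}),\,\mathbf 1(A\in\C^{(r)})\bigr)
\]
as functions of the sample. A \emph{shuffle} permutes the $\bY$-values among
the observations in $A$ and changes nothing else. Since $A=A_x\times A_y$,
these observations stay in $A$.

\emph{Step 1: shuffles preserve $W$.} Within any table, the row of an
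observation is determined by its $\bX$-value and the column by its
$\bY$-value. So in a table on any cuboid containing $A$, a shuffle preserves
the number of observations of $A$ in each row and in each column. In
particular, it preserves the first three entries of $W$. If $A$ lies within a
single row or a single column of the table, these numbers determine how many
observations of $A$ fall in each block. The shuffle then preserves all four
counts of that table, and hence its $p$-value.

The last entry of $W$ is constant unless $R^*<r\le\Rm$. In that case
$A\in\C^{(r)}$ if and only if there is a chain of cuboids
$B_{R^*}\supset\dots\supset B_r=A$ in which each $B_{\rho+1}$ is a row or a
column of a table on $B_\rho$ with $p$-value below $p^*$. In any candidate
chain, each of these tables contains $A$ within the row or column
$B_{\rho+1}$. So a shuffle preserves the last entry too.

\emph{Step 2: average over shuffles.} Fix a value $w=(m,u,v,s)$ of $W$ and a
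set $J\subset\{1,\dots,n\}$ of size $m$. Let $S$ be the set of samples for
which $W=w$ and the observations in $A$ are exactly those indexed by $J$. For
a permutation $\sigma$ of $J$ and a sample $\bz$, let $\bz^\sigma$ be obtained
by replacing $\mathbf y_t$ with $\mathbf y_{\sigma(t)}$ for each $t\in J$.
Step~1, applied to $\sigma$ and to $\sigma^{-1}$, shows that $\bz\in S$ if and
only if $\bz^\sigma\in S$. Under independence $\bZ^\sigma$ has the same law as
$\bZ$, so
\begin{equation}
\label{eq:swap}
\Pb\bigl(\bZ\in S,\,N(\bZ)=k\bigr)
=\Pb\bigl(\bZ^\sigma\in S,\,N(\bZ^\sigma)=k\bigr)
=\Pb\bigl(\bZ\in S,\,N(\bZ^\sigma)=k\bigr).
\end{equation}
For a fixed $\bz\in S$, a uniformly random $\sigma$ gives the $u$ observations
in row $0$ a sample drawn without replacement from the $m$ values
$\mathbf y_t$, $t\in J$. Exactly $v$ of these values belong to column $0$.
Hence $N(\bz^\sigma)=k$ for a fraction $h(k\mid m,u,v)$ of all $\sigma$.
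Averaging \eqref{eq:swap} over $\sigma$ and then summing over $J$ gives
\[
\Pb(W=w,\,N=k)=h(k\mid m,u,v)\,\Pb(W=w).
\]
This is the stated conditional law. It does not involve $s$, which proves the
conditional independence.
\end{proof}

\noindent\emph{Remark.} Suppose only that $F(A)>0$ and that $\bX$ and $\bY$
are independent given $(\bX,\bY)\in A$. All the events in \eqref{eq:swap} imply
that $J$ indexes the observations in $A$. Given this, those observations are
i.i.d.\ from a product measure and independent of the rest. Thus $\bZ^\sigma$
and $\bZ$ have the same conditional law, so \eqref{eq:swap} and the conclusion
for $A$ still hold.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:level}}]
(a) Condition on the selection of $A$ and on the totals, so that $n(A^{00})$
has mass function $h=h(\cdot\mid m,u,v)$. If some outcomes have $p$-value at
most $t$, let $k$ be the most probable of them. Their total probability is at
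most $\sum_{l:h(l)\le h(k)}h(l)$. This is the $p$-value of $k$, so it is at
most $t$. Now average over the totals.

(b) For nonrandom $t_0,\dots,t_{\Rm}\ge0$, part (a) and the union bound give
\begin{equation}
\label{eq:union}
\Pb\bigl(p_{ij}(A)\le t_r\text{ for some }r,\ A\in\C^{(r)},\ i,\ j\bigr)
\le\sum_{r=0}^{\Rm}t_r\E(M_r).
\end{equation}
For either choice of thresholds in (b), the right side is at most $\alpha$.

(c) For $r\ge R^*$, each table tested at resolution $r$ with $p$-value below
$p^*$ contributes at most $4D_xD_y$ tests at resolution $r+1$. So (a) gives
$\E(M_{r+1})\le4D_xD_yp^*\E(M_r)$. The number $M^*=\sum_{r\le R^*}M_r$ is
nonrandom, and it follows that $\E(M)\le\kappa M^*$. Since $M\ge M^*$,
rejection implies $p_{\min}\le\alpha/(\kappa M^*)$. By \eqref{eq:union}, this
has probability at most $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cons}}]
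We use the inequality of \citet[Theorem~1 and Section~6]{hoeffding1963} for
sampling without replacement: if $H$ has mass function $h(\cdot\mid m,u,v)$
with $u\ge1$, then $\Pb(|H-uv/m|\ge x)\le2\exp(-2x^2/u)$ for all $x\ge0$.

By assumption in case (i), and by Theorem~\ref{thm:char} in case (ii), some
fixed table with $\Delta\ne0$ is tested for all large $n$. Let $A$ be its
cuboid, $k=n(A^{00})$, and $(m,u,v)$ its totals. Both rows have positive
probability because $\Delta\ne0$. By the strong law of large numbers and
\eqref{eq:det}, almost surely $u\ge1$ for large $n$ and
\[
(k-uv/m)/n\to\delta:=\Delta/F(A)\ne0 .
\]
The $p$-value of this table is a sum of at most $n+1$ nonzero terms, none
larger than $h(k\mid m,u,v)$. Hoeffding's inequality with $x=|k-uv/m|$
therefore gives, almost surely for all large $n$,
\[
p_{\min}\le2(n+1)\exp\{-2(k-uv/m)^2/n\}\le e^{-\delta^2n}.
\]

A cuboid of resolution $r$ arises from $\Omega$ by $r$ halvings, with $2D$
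choices each time. Hence the number of available tables satisfies
$L\le D_xD_y(2D)^{\Rm+1}$. Also $\kappa\le(4D_xD_y)^{\Rm+1}$. Every rule in
the statement rejects when $p_{\min}\le\alpha/\{\kappa(\Rm+1)L\}$. This
threshold is $e^{-o(n)}$ when $\Rm=o(n)$, so the power tends to $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
Choose $0<\varepsilon<\min(p^*,1/25)$, and then an integer
$d\ge24/(\varepsilon\alpha)$ so large that
$q:=\varepsilon+(1-2\varepsilon)/d<\min(p^*,1/2)$. Take $D_x=2d$ and $D_y=1$.
Call a coordinate \emph{high} if it is at least $1/2$, and divide the
coordinates of $\bX$ into two groups of size $d$. Let the set of high
coordinates of $\bX$ be the first group with probability $\varepsilon$ and the
second group with probability $\varepsilon$. Otherwise let it be a uniformly
chosen \emph{cross pair}, consisting of one coordinate from each group.
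Independently, let $\bY$ be high with probability $1/n$. Positions within the
halves are independent and uniform.

Each coordinate of $\bX$ is high with probability $q\ge\varepsilon$. Both
members of a given cross pair are high with probability
$(1-2\varepsilon)/d^2$. By the law of large numbers, the following hold with
probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item[(1)] Each coordinate of $\bX$ is high in a fraction less than
$\min(p^*,1/2)$ of the sample.
\item[(2)] For every cross pair $(i,i')$, among the observations with $i$
high, the fraction with $i'$ high is less than
$1/(\varepsilon d^2)\le\alpha/(24d)$.
\end{enumerate}
Consider also the following event.
\begin{enumerate}
\item[(3)] Exactly one observation has $\bY$ high, and the high coordinates of
its $\bX$-value form a cross pair.
\end{enumerate}
Its probability is
$(1-1/n)^{n-1}(1-2\varepsilon)\to(1-2\varepsilon)/e>1/3$. So for large $n$,
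(1)--(3) hold together with probability greater than $1/3$. Assume that they
do, and let $(i,i')$ be the pair in (3).

Suppose a column of a table contains exactly one observation, and the row of
that observation contains a fraction $f$ of the observations in the table.
Then Fisher's $p$-value is $f$ if $f<1/2$, and $1$ otherwise. By (1), the
tables on $\Omega$ with $p$-value below $p^*$ are therefore exactly the
$(i,1)$-table and the $(i',1)$-table. These have the same columns, so
$|\C^{(1)}|=6$, $M_1=12d$ and $M=14d$. One selected cuboid is the half of
$\Omega$ in which $i$ is high. By (2), its $(i',1)$-table has $p$-value less
than
\[
\frac{\alpha}{24d}=\frac{\alpha}{2M_1}<\frac{\alpha}{M}.
\]
Both strategies reject.
\end{proof}

\end{document}
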